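\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\Th}{\mathbf{\Theta}^{\star}}

\begin{document}

\title{A Short Proof of Variance Reduction for Privacy-Flexible Federated Learning with Non-IID Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the data sharing and gradient coding scheme of Makkonen, Niemel\"a, Hollanti, and Kas Hanna. We derive their variance reduction bound, and also their formula for label heterogeneity, from one elementary computation: the mean and variance of the sum held by a client. Each proof takes a few lines and needs no case analysis over pairs of examples. The original sharing rule can be read in two ways. If each client sends its non-private data as a whole, we obtain the variance bound with the original assumption and constant. If examples are sent separately, the bound as printed can fail, and the same proof supplies a correction. Both statements average over the random placement, which we show to be necessary.
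\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model on data that remains with its clients~\cite{mcmahan}. Two difficulties reinforce each other in this setting. Clients hold different mixtures of labels, and some clients, called stragglers, fail to answer in a given round. When a class is concentrated at one client, a single missing answer removes that class from the update.

Replicating data is a remedy for both. One line of work shares a small amount of data to even out the label distributions~\cite{zhao}. Another, gradient coding, uses replicas to recover the gradient exactly~\cite{tandon,schlegel} or approximately~\cite{charles,bitar}. Makkonen, Niemel\"a, Hollanti, and Kas Hanna~\cite{source} combine the two. They copy a non-private fraction of the data to random clients and aggregate with the weights of stochastic gradient coding~\cite{bitar}. Their Theorem~1 computes the label heterogeneity that remains after sharing. Their Theorem~2, our main subject, bounds from below the drop in the variance of the gradient estimate.

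The only proofs of these theorems that we know are those in~\cite{source}. The first expands all second moments and then matches three polynomial coefficients. The second sums over pairs of examples, as is also done for pairwise balanced placements in~\cite{bitar,li}. It sorts the pairs into six families and relies on a proposition, stated without proof, that evaluates or bounds a coefficient for each family.

In this note, we sum over clients instead. By the classical variance formula for inverse-probability sampling~\cite{ht}, used for client sampling in~\cite[Sec.~2]{chen}, only the squared norm of each client's sum matters. Our contribution is to observe that this sum is itself built from independent coin tosses, and that the assumption of~\cite{source} can be written as three inequalities on client sums. The variance bound then follows by estimating two weighted averages, and the six families and the proposition are no longer needed. Replacing gradients by label counts gives the heterogeneity formula. The argument also identifies the readings of the variance bound that are true; Section~\ref{sec:examples} gives counterexamples to the others. No result from the references is used in the proofs.

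\section{Preliminaries}

\subsection{Notation}
Write $[n]=\{1,\ldots,n\}$. Norms and scalar products are Euclidean. For a random vector $\vv z$, put $\Var\vv z=\E\|\vv z-\E\vv z\|^2$. We use two standard identities,
\begin{equation}\label{eq:basic}
\E\|\vv z\|^2=\|\E\vv z\|^2+\Var\vv z,
\qquad
\Var\sum_k\xi_k\vv v_k=s(1-s)\sum_k\|\vv v_k\|^2,
\end{equation}
where the $\xi_k$ are independent Bernoulli variables of mean $s$ and the $\vv v_k$ are fixed vectors. Both hold because the cross terms have mean zero after centering.

\subsection{System Model}
The model is that of~\cite{source}. There are $N\ge2$ clients and $M=KL$ examples, with $K$ examples in each of $L$ classes. Each example has one initial owner. A fraction $c\in[0,1]$ of each client's examples in each class is non-private, and the resulting counts are assumed to be integers. In the \emph{single-class setting}, $N=L$ and client $i$ owns exactly the examples of class $i$. In a training round, the clients straggle independently with probability $p\in[0,1)$, and independently of where the data is placed.

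\section{Analysis of the Scheme}

\subsection{Randomized Data Sharing}
Fix $d\in\{0,\ldots,N-1\}$ and put $\theta=d/(N-1)$. Each client's non-private examples are divided into fixed \emph{packets}. The owner keeps each packet and copies it to a uniformly random set of $d$ other clients, independently for different packets. Both descriptions of the scheme in~\cite[Sec.~III-A]{source} have this form:
\begin{enumerate}
\item In \emph{client-wise sharing}, all the non-private data of a client forms one packet. This is how the scheme is first described there.
\item In \emph{example-wise sharing}, each non-private example is its own packet. This gives the binomial counts used there for Theorem~1.
\end{enumerate}

Attach a fixed vector $\vv v_j$ to each non-private example $j$. Let $\vv b_i$ and $\vv r_i$ be the sums of these vectors held by client $i$ before and after sharing, and put
\[
\vv b=\sum_i\vv b_i,\qquad
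T=\sum_{\text{packets }\mathcal P}\Big\|\sum_{j\in\mathcal P}\vv v_j\Big\|^2.
\]
Client $i$ keeps its own packets and receives each foreign packet independently with probability $\theta$. Every packet is foreign to $N-1$ clients, and $(N-1)\theta=d$. Hence~\eqref{eq:basic} gives
\begin{equation}\label{eq:key}
\E\vv r_i=(1-\theta)\vv b_i+\theta\vv b,
\qquad
\sum_i\Var\vv r_i=d(1-\theta)T.
\end{equation}
This is the only computation about the random placement that either theorem needs.

Fix a label. Let $\vv X$ and $\vv Y$ list the proportions of its copies held by the $N$ clients before and after sharing, and let $\Th=(1/N,\ldots,1/N)$. The following is~\cite[Theorem~1]{source}, which we prove in Appendix~\ref{app1}.

\begin{theorem}\label{thm1}
For every initial vector $\vv X$, example-wise sharing satisfies
\[
\E\|\vv Y-\Th\|^2=\frac{dc(N-1-d)}{(1+dc)^2(N-1)K}
+\frac{(N-1-dc)^2}{(1+dc)^2(N-1)^2}\,\|\vv X-\Th\|^2.
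\]
\end{theorem}

The two terms are the variance and the squared bias of $\vv Y$. The first is at most $1/(4K)$, which gives the large-$K$ approximation stated in~\cite{source}.

\subsection{Approximate Gradient Coding}
Fix a model $\boldsymbol\beta$. Let $\vv g_j$ be the gradient at $\boldsymbol\beta$ of the loss on example $j$, and let $\vv g=\sum_j\vv g_j$. If example $j$ is held by $d_j$ clients, the server's estimate of $\vv g$ is
\begin{equation}\label{eq:est}
\hat{\vv g}=\frac1{1-p}\sum_i\rv I_i\vv h_i,
\qquad
\vv h_i=\sum_{j\text{ held by }i}\frac{\vv g_j}{d_j},
\end{equation}
where $\rv I_i$ indicates that client $i$ answers. We write $\hat{\vv g}_{\vv X}$ and $\hat{\vv g}_{\vv Y}$ for the estimates without and with sharing.

Consider the single-class setting, and take $\vv v_j=\vv g_j$ in the definitions of $\vv b_i$, $\vv r_i$, and $T$. Let $\vv a_i$ be the sum of the private gradients of client $i$, and put
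\[
\vv a=\sum_i\vv a_i,\qquad
P=\sum_i\langle\vv a_i,\vv b_i\rangle,\qquad
Q=\sum_i\|\vv b_i\|^2.
\]

\begin{assumption}\label{ass}
$P\ge0$, $\ \langle\vv a,\vv b\rangle\le2P$, and $\|\vv b\|^2\le2Q$.
\end{assumption}

This is equivalent to~\cite[Assumption~1]{source}. That assumption requires the sum of $\langle\vv g_j,\vv g_k\rangle$ over same-class ordered pairs to be nonnegative and at least the sum over different-class pairs. It does so once for pairs with exactly one non-private member and once for pairs with two. By bilinearity, the requirements are $2P\ge\max\{0,2\langle\vv a,\vv b\rangle-2P\}$ and $Q\ge\max\{0,\|\vv b\|^2-Q\}$.

Inequality~\eqref{eq:main} below is the bound of~\cite[Theorem~2]{source}. We prove it in Appendix~\ref{app2}.

\begin{theorem}\label{thm2}
In the single-class setting, let $\mathcal J$ be the set of ordered pairs $(j,k)\in[M]^2$ of same-class examples that are not both private. Then $|\mathcal J|=MKc(2-c)$. Under Assumption~\ref{ass}, client-wise sharing satisfies
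\begin{equation}\label{eq:main}
\E\big[\|\hat{\vv g}_{\vv X}\|^2-\|\hat{\vv g}_{\vv Y}\|^2\big]
\ge\frac p{1-p}\,\frac{d-1}{d+1}\sum_{(j,k)\in\mathcal J}\langle\vv g_j,\vv g_k\rangle,
\end{equation}
where the expectation is over the stragglers and the placement. More generally, under Assumption~\ref{ass} and for any division into packets, \eqref{eq:main} holds with the term
\begin{equation}\label{eq:extra}
\frac p{1-p}\,\frac{d(1-\theta)}{(d+1)^2}\,(2Q-T)
\end{equation}
added to its right side. In particular, example-wise sharing satisfies~\eqref{eq:main} whenever $T\le2Q$.
\end{theorem}

For client-wise sharing we have $T=Q$, so~\eqref{eq:extra} strengthens the original bound. For instance, it gives a positive reduction when $d=1$, $N>2$, and $p,Q>0$, a case in which the right side of~\eqref{eq:main} is zero.

For example-wise sharing, the condition $T\le2Q$ excludes heavy cancellation among the gradients of one class. If same-class gradients have nonnegative scalar products, which is the intuition offered in~\cite{source} for Assumption~\ref{ass}, then even $T\le Q$. This always holds for multinomial logistic regression, the model trained in~\cite{source}, when the features are nonnegative. Indeed, an example with features $\vv x_j$, label $y$, and predicted probabilities $\boldsymbol\pi_j$ has gradient $(\boldsymbol\pi_j-\vv e_y)\otimes\vv x_j$. Its coordinates are nonpositive in block $y$ and nonnegative elsewhere.

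\section{Counterexamples}\label{sec:examples}

The statement in~\cite{source} does not distinguish the two sharing rules, and it mentions only the expectation over stragglers. We show that neither qualification in Theorem~\ref{thm2} can be dropped. This section is not needed for the proofs. Throughout it, $0<p<1$.

\subsection{Example-Wise Sharing}
Let $1\le d\le N-2$ and $cK=2$, and let the two non-private gradients of client $i$ be $\vv w_i$ and $-\vv w_i$, with $\vv w_i\ne0$. This occurs for logistic regression without intercept at $\boldsymbol\beta=0$ with features $\pm\vv x$. Every $\vv b_i$ is zero, so Assumption~\ref{ass} holds and the right side of~\eqref{eq:main} is zero. Under example-wise sharing $T>0$, and by~\eqref{eq:key} and~\eqref{eq:diff} the left side equals
\[
-\frac p{1-p}\,\frac{d(1-\theta)}{(d+1)^2}\,T<0.
\]

The step of~\cite{source} that fails here is the following. Let $\rv Z_j$ count the answering clients that hold example $j$. The proof there gives $\E[\rv Z_j\rv Z_k]$ one value on all same-class non-private pairs, including those with $j=k$. This forces $\E(\rv Z_j-\rv Z_k)^2=0$, so $j$ and $k$ must have the same holders almost surely. That proof therefore implicitly uses client-wise sharing, for which Theorem~\ref{thm2} needs no additional hypothesis.

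\subsection{A Fixed Placement}
Let $N=6$, $d=2$, and $K=c=1$, so the two sharing rules coincide. Give three clients the gradient $\vv w\ne0$ and the other three $-\vv w$. Then $\vv a=\vv b=0$ and $P=0$, so Assumption~\ref{ass} holds. With positive probability, each client shares with the other two in its triple. For this placement no $\vv h_i$ changes, and $\hat{\vv g}_{\vv X}=\hat{\vv g}_{\vv Y}$. However, the right side of~\eqref{eq:main} is $2p\|\vv w\|^2/(1-p)>0$. Thus~\eqref{eq:main} can fail if one averages over the stragglers only.

\section{Conclusion}
Both guarantees of~\cite{source} follow from the mean and variance in~\eqref{eq:key}, applied once to label counts and once to gradients. The choice of sharing rule enters through the single quantity $T$. Theorem~\ref{thm2} compares the two estimates at a model that does not depend on the placement. For models produced by training on a given placement, Remark~\ref{rem} gives the same bound under a termwise variant of the assumption.

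\appendices

\section{Proof of Theorem 1}\label{app1}
In~\eqref{eq:key}, take $\vv v_j=1$ for the chosen label and $\vv v_j=0$ otherwise. Then $\vv b_i=cKX_i$, $\ \vv b=T=cK$, and $K(1+dc)Y_i=(1-c)KX_i+\vv r_i$. Therefore
\[
\E Y_i=\frac{(1-c\theta)X_i+c\theta}{1+dc},
\qquad
\Var\vv Y=\frac{dc(1-\theta)}{(1+dc)^2K}.
\]
The coordinates of both $\vv X$ and $\vv Y$ average to $1/N$. Subtracting from the first equation its average over $i$ gives $\E\vv Y-\Th=\frac{1-c\theta}{1+dc}(\vv X-\Th)$. Now apply~\eqref{eq:basic} to $\vv z=\vv Y-\Th$ and substitute $\theta=d/(N-1)$. \hfill$\square$

\section{Proof of Theorem 2}\label{app2}
Each class contributes $K^2-(1-c)^2K^2$ pairs to $\mathcal J$, so $|\mathcal J|=MKc(2-c)$. By bilinearity, the sum over $\mathcal J$ in~\eqref{eq:main} equals $2P+Q$.

For every placement we have $\sum_i\vv h_i=\vv g$. By~\eqref{eq:basic} and~\eqref{eq:est}, the mean of $\|\hat{\vv g}\|^2$ over the stragglers is therefore $\|\vv g\|^2+\frac p{1-p}\sum_i\|\vv h_i\|^2$. Sharing changes $\vv h_i$ from $\vv a_i+\vv b_i$ to $\vv a_i+\vv r_i/(d+1)$, so
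\begin{equation}\label{eq:diff}
\E\big[\|\hat{\vv g}_{\vv X}\|^2-\|\hat{\vv g}_{\vv Y}\|^2\big]
=\frac p{1-p}\bigg(2P+Q-\frac2{d+1}\sum_i\langle\vv a_i,\E\vv r_i\rangle-\frac1{(d+1)^2}\sum_i\E\|\vv r_i\|^2\bigg).
\end{equation}
By~\eqref{eq:basic} and~\eqref{eq:key},
\begin{align*}
\sum_i\langle\vv a_i,\E\vv r_i\rangle&=(1-\theta)P+\theta\langle\vv a,\vv b\rangle,\\
\sum_i\E\|\vv r_i\|^2&=(1-\theta)^2Q+\big(2\theta(1-\theta)+N\theta^2\big)\|\vv b\|^2+d(1-\theta)T.
\end{align*}
The coefficients are nonnegative. They sum to $1$ in the first line and to $1+(N-1)\theta^2+d(1-\theta)=d+1$ in the second. By Assumption~\ref{ass}, both $P$ and $\langle\vv a,\vv b\rangle$ are at most $2P$, and both $Q$ and $\|\vv b\|^2$ are at most $2Q$. Hence the first line is at most $2P$, and the second is at most $2(d+1)Q-d(1-\theta)(2Q-T)$. The parenthesis in~\eqref{eq:diff} is thus at least
\[
\Big(1-\frac2{d+1}\Big)(2P+Q)+\frac{d(1-\theta)}{(d+1)^2}(2Q-T).
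\]
This proves~\eqref{eq:main} with the added term~\eqref{eq:extra}. That term is nonnegative when $T\le2Q$, and in particular for client-wise sharing, where $T=Q$. \hfill$\square$

\begin{remark}\label{rem}
Let $G_+$ be the sum of $\max\{0,\langle\vv g_j,\vv g_k\rangle\}$ over all ordered pairs that are not both private, regardless of class. For any placement, the coefficient of such a pair in $\sum_i\|\vv h_i\|^2$ is its number of common holders divided by $d_jd_k$, which lies in $[0,1/(d+1)]$. Hence $\sum_i\|\vv h_i\|^2-\sum_i\|\vv a_i\|^2$ is at most $G_+/(d+1)$ after sharing, while it equals $2P+Q$ before. So if $G_+\le2(2P+Q)$, then~\eqref{eq:main} holds for every placement under either rule, with the expectation over the stragglers only.
\end{remark}

\end{document}
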